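# Optimal Stencil Growth in Two-Dimensional Direct Multi-grid Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct multi-grid methods built from mirror filters have coarse stencils that grow from level to level. It is asked whether other filters can prevent this. The question is answered for scalar shift-invariant systems in two dimensions, with finite shift-invariant filters that do not depend on the grid size. If the symbol is a product of binomials, the stencils can be kept bounded. Otherwise, every direct configuration has a stencil with $\Omega(2^l)$ nonzero coefficients after $l$ red–black coarsenings, and mirror filters attain this order. For five-point diffusion stencils the minimum is found exactly, and mirror filters attain it. The general lower bound follows from a new inequality: the amoeba of a bivariate polynomial with $t$ terms has area at most $300\,t$, whatever its degree. In higher dimensions, with standard coarsening, the same criterion for bounded stencils is proved, but the order of growth remains open.

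## I. Introduction

Let
$$Au=f$$
be a linear shift-invariant (LSI) system on a $d$-dimensional grid. Navarrete Michelini [1] showed how to solve such systems, and others with the same aliasing structure, by a multi-grid algorithm without smoothing. The grid is split into red and black halves, four inter-grid filters are chosen so that aliasing cancels, and the two coarse problems are treated recursively. The method generalizes total reduction [2] and is related to cyclic reduction [3].

The operation count in [1] presumes that coarse matrices stay sparse. As observed in [1, Sec. VIII], the mirror filters used there do not keep them sparse in two dimensions. However, mirror filters are only one solution of the exactness conditions in [1]. A longer filter has free coefficients, and these might cancel most entries of a coarse stencil. This suggests the question studied here: *how sparse can the coarse matrices of a direct multi-grid method be, over all choices of filters?*

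Let $\kappa_l$ be the least possible number of nonzero coefficients in the largest stencil at level $l$. Throughout, systems are scalar, and filters are finite, shift-invariant and independent of the grid size. The answer has three parts.

- In two dimensions, $\kappa_l$ is bounded if the symbol is a product of binomials. Otherwise $\kappa_l=\Theta(2^l)$, for every sequence of lattice coarsenings (Theorem 2). In the second case some coarse matrix at each level keeps a fixed fraction of the number of nonzeros of $A$.
- For five-point diffusion stencils, mirror filters are exactly optimal (Theorem 3). For Poisson's equation with chessboard coarsening, $\kappa_l=5,9,13,25,41,81,\dots$
- In any dimension, with standard coarsening, bounded stencils are possible only for products of binomials (Theorem 4). Here the bounds on the growth do not match.

The main tool concerns the *amoeba* of a polynomial, which is the image of its zero set under $z\mapsto(\log|z_1|,\log|z_2|)$. Coarsening by a factor $\nu$ multiplies the area of the amoeba by $\nu$. Theorem 1 shows that a polynomial with $t$ terms has an amoeba of area $O(t)$, so the number of terms must grow with $\nu$.

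Several earlier results are close to these. Passare and Rullgård [4] bounded the area of an amoeba by $\pi^2$ times the area of the Newton polygon. That bound measures the extent of a stencil and says nothing about its sparsity. A degree-free bound $2^{O(t^2)}$ follows by combining the comparison of amoebas and coamoebas in [5] with Khovanskii's theorem [6]. A linear bound appears to be new.

For the stencil problem on the coarse grid $N\mathbb Z^2$, the inequality of Brownawell–Masser and Voloch [7], [8] yields $\Omega(N)$ terms, while the true order is shown here to be $N^2$. For the three-point symbol $1+z_1+z_2$, the order $N^2$ already follows from the sign-counting theorem of Lebl and Peters [10, Thm. 2.4], which extends [9]. The proof of Theorem 3 is in the same spirit. It also uses the fact that sign domains of a planar discrete harmonic function cannot cross, as exploited by Bou-Rabee, Cooperman and Ganguly [11].

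Section II reduces the question to one about multiples of a polynomial. Section III proves the area bound. Sections IV and V treat two and more dimensions, and Section VI gives examples.

## II. Preliminaries

### A. Stencils and mirror products

A finite stencil is identified with its symbol $a(z)=\sum_m a_mz^m$, an element of $\mathcal R=\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$. Its number of terms is $t(a)$. Its Newton polytope $P(a)$ is the convex hull of its exponents, and $P(ab)=P(a)+P(b)$. The *face polynomial* of $a$ in a direction $v$ is the sum of the terms that maximize $v\cdot m$. Face polynomials are multiplicative. The Lebesgue measure of a set $X$ is written $|X|$.

Let $\Lambda\subset\mathbb Z^d$ be a lattice of finite index $\nu$, and let $\mathcal R_\Lambda$ be the ring of stencils supported on $\Lambda$. The group
$$\Lambda^\perp=\{\zeta\in(\mathbb C^*)^d:\ \zeta^m=1\text{ for all }m\in\Lambda\}$$
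has $\nu$ elements. A stencil $b$ belongs to $\mathcal R_\Lambda$ exactly when $b(\zeta z)=b(z)$ for all $\zeta\in\Lambda^\perp$. Hence the *mirror product*
$$a_\Lambda(z)=\prod_{\zeta\in\Lambda^\perp}a(\zeta z)$$
is a multiple of $a$ in $\mathcal R_\Lambda$, and $P(a_\Lambda)=\nu P(a)$. For $\nu=2$ it is $aa^\star$, where $a^\star$ is the mirror of $a$ in the sense of [1]. For $\Lambda=N\mathbb Z^d$ it is the cyclic resultant of [12].

### B. Direct multi-grid configurations

A *coarsening* is a chain of lattices $\mathbb Z^d=\Lambda_0\supset\Lambda_1\supset\cdots$, each of index two in the preceding one. The grids at level $l$ are the $2^l$ cosets of $\Lambda_l$. The coarsening is *standard* if $\Lambda_{jd}=2^j\mathbb Z^d$ for all $j$.

Let $A$ have stencil $a\ne0$. As in [1], let $\bar D,\widetilde D$ be the red and black down-sampling operators, and let $\bar U,\widetilde U$ be their transposes. Two finite LSI filters $\bar F_R,\bar F_I$ define the red coarse matrix and the red coarse solve,
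$$\bar A=\bar D\bar F_RA\bar F_I\bar U,\qquad \bar C=\bar F_I\bar U\bar A^{-1}\bar D\bar F_R .$$
Two more filters define $\widetilde A$ and $\widetilde C$. The coarse matrices have stencils $\bar a,\widetilde a\in\mathcal R_{\Lambda_1}$, which are required to be nonzero.

**Definition 1 (Direct Configuration).** A two-grid step is *direct* if
$$A^{-1}=\bar C+\widetilde C-\widetilde CA\bar C\qquad\text{or}\qquad A^{-1}=\bar C+\widetilde C, \tag{1}$$
as $2\times2$ red–black block matrices over the fraction field of $\mathcal R_{\Lambda_1}$. A *direct configuration* applies a direct step on every grid of every level, with filters chosen separately for each grid. For a given coarsening, $\kappa_l(a)$ is the minimum, over all direct configurations, of the largest number of terms in a stencil at level $l$.

The two identities express exactness of the multiplicative and additive schemes of [1]. They are necessary if fixed filters are to give the exact solution on arbitrarily large periodic grids. Indeed, after denominators are cleared, exactness gives (1) modulo $z_1^M-1,\dots,z_d^M-1$ for arbitrarily large $M$.

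**Proposition 1.**

1. In a direct configuration, every irreducible factor of $a$ divides at least one stencil at each level.
2. If $p\ne0$ and $ap\in\mathcal R_{\Lambda_1}$, then restriction filters $1$ and interpolation filters $p$ give a direct step with $\bar a=\widetilde a=ap$.

*Proof.* Elements of $\mathcal R_{\Lambda_1}$ commute with all operators in (1). Multiplying (1) by $\bar a\widetilde a$ therefore removes every inverse on the right. Applying the result to a unit impulse gives $\bar a\widetilde a/a\in\mathcal R$. Likewise, every coarse stencil divides the product of its two successors. Unique factorization in $\mathcal R$ proves the first statement.

For the second, multiplication by $ap$ preserves both colors. Hence $\bar a=\widetilde a=ap$, and
$$\bar C+\widetilde C=p\,(ap)^{-1}(\bar U\bar D+\widetilde U\widetilde D)=a^{-1}.\qquad\blacksquare$$

Taking $p$ to be the mirror of the current stencil at every step gives the additive configuration of [1, Cor. 3]. All its stencils at level $l$ equal $a_{\Lambda_l}$, so
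$$\kappa_l(a)\le t(a_{\Lambda_l}). \tag{2}$$
For a lower bound, it suffices to show that every nonzero multiple of one irreducible factor of $a$ in $\mathcal R_{\Lambda_l}$ has many terms.

## III. Amoebas of Sparse Stencils

The amoeba of $b\in\mathcal R$ is
$$\mathcal A(b)=\{x\in\mathbb R^d:\ b(e^{x+i\theta})=0\text{ for some }\theta\in\mathbb R^d\}.$$
It records the decay rates of the exponential solutions of the homogeneous system.

In this section $d=2$, and $b=\sum_{m\in S}c_mz^m$ has $t$ terms. Until Theorem 1, the support $S$ is assumed not to lie on a line. For $x\in\mathbb R^2$ put
$$v_m=|c_m|^{1/2}e^{m\cdot x/2},\qquad Z=\sum_{m\in S}v_m,\qquad p_m=v_m/Z .$$
Thus $v_m^2$ is the modulus of a term of $b$. Outside finitely many lines, the $v_m$ are distinct. Such points $x$ are called *generic*.

**Definition 2 (Head and Tail).** For generic $x$, let $L(x)$ be the line through the two exponents with the largest $v_m$, and let $\omega(x)=\max_{m\in S\setminus L(x)}v_m$. The *head* and the *tail mass* at $x$ are
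$$H(x)=\{m\in S:\ v_m>\omega(x)\},\qquad \tau(x)=\sum_{m\in S\setminus H(x)}p_m .$$

A head lies on $L(x)$ and has at least two points. Where the tail mass is small, $b$ is close to a polynomial in one variable. The first lemma shows that this happens outside a set of area $O(t)$. Its proof uses the standard race between exponential random variables, also known as the Gumbel-max trick.

**Lemma 1.** $\displaystyle\int_{\mathbb R^2}\tau(x)^3\,dx\le24\,t$.

*Proof.* For a three-element subset $\{i,j,k\}$ of $S$, let $\Delta_{ijk}$ be twice the area of its convex hull. Set
$$\Phi(x)=\sum_{\{i,j,k\}}\Delta_{ijk}\,p_ip_jp_k .$$
It will be shown that $\int\Phi\le4t$ and $\tau^3\le6\Phi$.

Let $E_m$, $m\in S$, be independent exponential variables of mean one. Call a noncollinear triple *winning* if, at some $x$, its three ratios $E_m/v_m(x)$ are equal and smaller than all the others. The map $(s,x)\mapsto s\,(v_i,v_j,v_k)$ is a diffeomorphism from $(0,\infty)\times\mathbb R^2$ onto $(0,\infty)^3$, with Jacobian $\frac14\Delta_{ijk}s^2v_iv_jv_k$. The triple therefore wins with probability
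$$\int_{\mathbb R^2}\int_0^\infty\tfrac14\Delta_{ijk}\,s^2v_iv_jv_k\,e^{-sZ}\,ds\,dx=\tfrac12\Delta_{ijk}\int_{\mathbb R^2}p_ip_jp_k\,dx .$$

Winning triples are projections of distinct upper facets of the convex hull of the points $(m,\frac12\log|c_m|-\log E_m)\in\mathbb R^3$. Their triangles thus have disjoint interiors. Each triangle has angle sum $\pi$, and the angles at one point of $S$ add up to at most $2\pi$. So at most $2t$ triples win. Taking expectations gives $\int\Phi\le4t$.

Now fix a generic $x$, and put $q=\omega/Z$ and $q_m=\min(p_m,q)$. Three noncollinear exponents have $q_m=q$. Consider a collinear triple with $k$ between $i$ and $j$. Choose an exponent $o$ off its line with $q_o=q$, and assign the triple to the triangle $\{i,j,o\}$. Then $q_iq_jq_k\le q_iq_jq_o$.

A triangle with $e$ lattice points in the interiors of its sides receives at most $e$ triples. By Pick's formula, it has $\Delta\ge1+e$. Consequently
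$$\Phi\ \ge\sum_{\{i,j,k\}}\Delta_{ijk}\,q_iq_jq_k\ \ge\sum_{\{i,j,k\}}q_iq_jq_k,$$
where the last sum includes the collinear triples. Finally, $Q=\sum_mq_m$ satisfies $Q\ge\tau+2q$. Summing over ordered triples of distinct exponents gives
$$6\Phi\ge Q(Q-q)(Q-2q)\ge\tau^3 .\qquad\blacksquare$$

Different points $x$ have different heads, and one exponent may belong to many of them. The next lemma controls this repetition.

**Definition 3 (Bars).** For a line $L$, take the union of the segments $\operatorname{conv}H(x)$ over all generic $x$ with $L(x)=L$. Its connected components are the *bars* on $L$. The number of points of $S$ on a bar $J$ is $k_J$.

**Lemma 2.** $\sum_J(k_J-1)\le3t$, where the sum runs over the bars on all lines.

*Proof.* Join consecutive points of $S$ on each bar. This gives a simple graph on $S$ with $\sum_J(k_J-1)$ straight edges. Every edge lies in some segment $\operatorname{conv}H(x)$ and has no point of $S$ in its interior. By Euler's formula, it suffices to show that edges do not cross.

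Suppose that $\operatorname{conv}H(x)=[m_0,m_1]$ and $\operatorname{conv}H(x')=[m_2,m_3]$ lie on different lines and meet at a point outside $S$. Then
$$\alpha m_0+(1-\alpha)m_1=\beta m_2+(1-\beta)m_3$$
for some $0<\alpha,\beta<1$. Hence the function
$$\alpha\log v_{m_0}+(1-\alpha)\log v_{m_1}-\beta\log v_{m_2}-(1-\beta)\log v_{m_3}$$
is constant on $\mathbb R^2$. It is positive at $x$, because $m_2,m_3\notin L(x)$. It is negative at $x'$, because $m_0,m_1\notin L(x')$. This is a contradiction. $\blacksquare$

On each bar, the following one-variable estimates apply.

**Lemma 3.** Let $f(z)=\sum_{j=1}^kc_jz^{n_j}$, with nonzero coefficients and integers $n_1<\dots<n_k$. Let $M(s)$ and $\mu(s)$ be the maximum and minimum of $|f|$ on $|z|=e^s$. Let $Y(s)$ and $V(s)$ be the sum and the maximum of the numbers $|c_j|^{1/2}e^{n_js/2}$. Then
$$\int_{\mathbb R}\log\frac M\mu\,ds\le\frac{\pi^2}2(k-1),\qquad\int_{\mathbb R}\log\frac YV\,ds\le\frac{\pi^2}3(k-1).$$

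The proof is in Appendix A.

**Theorem 1.** Every nonzero Laurent polynomial $b$ in two variables, with complex coefficients, satisfies
$$|\mathcal A(b)|\le300\,t(b).$$

*Proof.* If $S$ lies on a line, the amoeba is a finite union of lines and has area zero. Assume otherwise. By Lemma 1, the set where $\tau>\frac12$ has area at most $192\,t$.

Fix a bar $J$. Let $X_J$ be the set of generic $x\in\mathcal A(b)$ with $\tau(x)\le\frac12$ and $H(x)\subset J$. Multiplication by a monomial and a unimodular change of exponents preserve areas and respect Definitions 2 and 3. So $J$ may be assumed to lie on the line $m_2=0$.

Let $f(z_1)$ be the part of $b$ supported on $J$, and evaluate $M,\mu,Y,V$ of Lemma 3 at $s=x_1$. For $x\in X_J$, the polynomial $b$ vanishes at some $e^{x+i\theta}$. Therefore
$$\mu\le\sum_{m\notin H(x)}v_m^2\le\omega\,\tau Z\le\omega\,(1-\tau)Z\le\omega Y .$$
Also $\omega\le V$, since the head lies in $J$. Thus every $x\in X_J$ satisfies
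$$\frac{\mu(x_1)}{Y(x_1)}\ \le\ \max_{m_2\ne0}v_m(x)\ \le\ V(x_1). \tag{3}$$

For fixed $x_1$, the logarithm of the middle expression is a convex piecewise linear function of $x_2$. Its slopes have modulus at least $\frac12$, and it has at most two monotone branches. The values of $x_2$ satisfying (3) therefore have measure at most
$$4\log\frac{YV}\mu\ \le\ 4\log\frac YV+4\log\frac M\mu ,$$
where Cauchy's estimate $V^2\le M$ was used. Lemma 3 gives $|X_J|\le\frac{10}3\pi^2(k_J-1)$. Summing over the bars with Lemma 2 yields
$$|\mathcal A(b)|\le(192+10\pi^2)\,t<300\,t.\qquad\blacksquare$$

The linear order is optimal. The amoeba of $a=1+z_1+z_2$ has area $\pi^2/2$ [4]. As a polynomial in $z_1^N$ and $z_2^N$, the mirror product $a_{N\mathbb Z^2}$ has at most $\binom{N+2}2$ terms and an amoeba of area $N^2\pi^2/2$. So the constant $300$ cannot be replaced by one smaller than $\pi^2$.

## IV. Stencil Growth in Two Dimensions

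### A. Arbitrary stencils

**Definition 4 (Split Stencil).** A stencil is *split* if it is a product of binomials,
$$a=c\,z^{m_0}\prod_{j=1}^k(1-\alpha_jz^{m_j}).$$

A stencil with collinear support is a monomial times a polynomial in one monomial, so it is split. Hence a stencil that is not split has an irreducible factor whose Newton polytope has dimension at least two.

The next lemma provides zeros of such a factor. This section needs only the conclusion that its amoeba contains a ball. The full statement is used in Section V.

**Lemma 4.** Let $d\ge2$, and let $g\in\mathcal R$ be irreducible with $\dim P(g)=d$. There are a closed ball $B\subset\mathcal A(g)$ of positive radius and constants $K,\varepsilon>0$ with the following property. For every $x\in B$ and every real unit vector $v$, there is $\theta_*\in\mathbb R^d$ such that, whenever $|\theta-\theta_*|\le\varepsilon$, the function $s\mapsto g(e^{x+i\theta+sv})$ has a complex zero with $|s|\le K|\theta-\theta_*|$.

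The proof is in Appendix B.

**Theorem 2.** Fix a nonzero stencil $a$ and any coarsening.

1. In any dimension, if $a$ is split with $k$ binomial factors, then $\kappa_l(a)\le2^k$ for all $l$. This is achieved with filters of at most $2^k$ terms.
2. Let $d=2$, and suppose that $a$ is not split. Let $g$ be an irreducible factor with $\dim P(g)=2$. Then $|\mathcal A(g)|>0$, and
$$\frac{|\mathcal A(g)|}{300}\,2^l\ \le\ \kappa_l(a)\ \le\ 2|P(a)|\,2^l+2 .$$
Mirror filters satisfy the upper bound.

*Proof.* For a split stencil, take
$$p=z^{-m_0}\prod_{j\ge1:\ m_j\notin\Lambda_1}(1+\alpha_jz^{m_j}).$$
Since $2m_j\in\Lambda_1$, the product $ap$ is a constant times $k$ binomials in $\mathcal R_{\Lambda_1}$. Apply the second part of Proposition 1 and repeat.

In the second case, Lemma 4 gives $|\mathcal A(g)|>0$. By Proposition 1, some stencil $b\in\mathcal R_{\Lambda_l}$ at level $l$ is a nonzero multiple of $g$. Let $q_1,q_2$ be a basis of $\Lambda_l$, and write $b(z)=\hat b(z^{q_1},z^{q_2})$. The map $x\mapsto(q_1\cdot x,\,q_2\cdot x)$ has determinant $\pm2^l$ and sends $\mathcal A(g)$ into $\mathcal A(\hat b)$. Theorem 1 gives
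$$2^l|\mathcal A(g)|\le300\,t(\hat b)=300\,t(b).$$

The polygon $P(a_{\Lambda_l})=2^lP(a)$ has vertices in $\Lambda_l$. Measured in cells of $\Lambda_l$, its area is $2^l|P(a)|$. By Pick's formula it contains at most $2|P(a)|\,2^l+2$ points of $\Lambda_l$. Now use (2). $\blacksquare$

Consider a periodic grid with $n$ nodes, large enough that the stencils at level $l$ do not wrap around. Each matrix at that level has $n/2^l$ rows. In the second case, one of them has at least $|\mathcal A(g)|\,n/300$ nonzero entries. Neither longer filters nor semi-coarsening can avoid this.

### B. Five-point diffusion stencils

For diffusion problems, the maximum principle gives the exact minimum. A *diffusion operator* on $\mathbb Z^2$ has the form
$$(Au)(m)=\lambda(m)u(m)-\sum_{m'\sim m}w(m,m')\,u(m'),$$
where the sum runs over the four neighbors of $m$, all weights are positive, and $\lambda(m)\ge\sum_{m'}w(m,m')$. The weights need not be symmetric.

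For a finitely supported $u$, let $G(u)$ be the graph formed by the grid edges with at least one end in $\operatorname{supp}u$. Its vertex set contains $\operatorname{supp}Au$.

**Lemma 5.** Let $A$ be a diffusion operator. Let $u\ne0$ be real and finitely supported, with $G(u)$ connected, and put $S=\operatorname{supp}Au$. Let $W_j=\max_Sm_j-\min_Sm_j$. Let $h$ be the number of points of $S$ that maximize at least one of the four functions $\pm m_1\pm m_2$ on $S$. Then
$$\#S\ge\tfrac12(W_1+W_2+h)+1 .$$

The proof is in Appendix C.

**Remark 1.** For lower bounds, the hypotheses that $u$ is real and $G(u)$ is connected cost nothing. One may replace $u$ by a nonzero real or imaginary part, and then by its restriction to one component of the graph. Neither step enlarges $\operatorname{supp}Au$.

**Theorem 3.** Let
$$a=\lambda-w_1z_1-w_2z_2-w_3z_1^{-1}-w_4z_2^{-1},\qquad w_j>0,\quad\lambda\ge\textstyle\sum_jw_j .$$
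For every lattice $\Lambda\subset\mathbb Z^2$ of index $\nu$, the least number of terms of a nonzero multiple of $a$ in $\mathcal R_\Lambda$ is
$$\#\{m\in\Lambda:\ |m_1|+|m_2|\le\nu\}, \tag{4}$$
and $a_\Lambda$ attains it. In particular, $\kappa_l(a)=t(a_{\Lambda_l})$ for every coarsening and every $l$.

*Proof.* The set in (4) is $\Lambda\cap\nu P(a)$, so it contains the support of $a_\Lambda$. By Pick's formula its size is $2\nu+\beta/2+1$, where $\beta$ counts the points of $\Lambda$ on the boundary of $\nu P(a)$.

Let $b=au\in\mathcal R_\Lambda$ be nonzero. By Remark 1, Lemma 5 may be assumed to apply. It remains to show that $W_1,W_2\ge2\nu$ and $h\ge\beta$.

The only nontrivial decomposition of $P(a)$ as a sum of lattice polytopes is into two primitive segments. A product of two binomials has at most four terms, so $a$ is irreducible. The polynomials $a(\zeta z)$, $\zeta\in\Lambda^\perp$, are distinct and have the same support and constant term. They are therefore pairwise coprime. Each divides $b$, so $a_\Lambda$ divides $b$. This gives $W_1,W_2\ge2\nu$.

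Let $\rho$ be the order of $(1,-1)$ in $\mathbb Z^2/\Lambda$. The side of $\nu P(a)$ from $(0,\nu)$ to $(\nu,0)$ contains $\nu/\rho+1$ points of $\Lambda$. Exactly $\nu/\rho$ elements of $\Lambda^\perp$ have $\zeta_1=\zeta_2$. Hence the face polynomial of $b$ in direction $(1,1)$ is divisible by $(w_1z_1+w_2z_2)^{\nu/\rho}$.

A nonzero polynomial in one variable with a nonzero root of multiplicity $j$ has at least $j+1$ terms. This is Hajós' lemma, which follows from a Vandermonde determinant. So this side of $P(b)$ carries at least $\nu/\rho+1$ terms. The same argument applies to the other three diagonal sides. Omitting the last endpoint of each side, in counterclockwise order, leaves four disjoint sets. Thus $h\ge\beta$.

The last statement follows from Proposition 1 and (2). $\blacksquare$

Lemma 5 allows variable coefficients, so part of the obstruction survives without shift invariance.

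**Corollary 1.** Let $A$ be any diffusion operator and let $N\ge2$. If $u\ne0$ is finitely supported and $Au$ vanishes outside $N\mathbb Z^2$, then $Au$ has at least $(N-2)^2$ nonzero values.

*Proof.* Apply Remark 1 and put $t=\#S$. Then $W_1+W_2\le2t$, so
$$t\le(W_1/N+1)(W_2/N+1)\le(t/N+1)^2 .$$
A leftmost, a rightmost, a highest and a lowest vertex of $G(u)$ are distinct points of $S$, so $t\ge4$. Therefore $N\le t/(\sqrt t-1)\le\sqrt t+2$. $\blacksquare$

## V. Stencil Growth in Higher Dimensions

For $d\ge3$ amoebas can have infinite volume, so Theorem 1 has no literal analogue. With standard coarsening, the periodicity of the coarse symbol can be used instead.

**Theorem 4.** Let $g\in\mathcal R$ be irreducible with $\dim P(g)=r\ge2$. There is $c(g)>0$ such that every nonzero multiple of $g$ in $\mathcal R_{N\mathbb Z^d}$ has at least $c(g)N^r$ terms. Consequently, for a standard coarsening, $\kappa_l(a)$ is bounded in $l$ if and only if $a$ is split.

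*Proof.* Let $b$ be such a multiple. After multiplying $g$ by a monomial and making a unimodular change of exponents, $g$ depends only on $z_1,\dots,z_r$. Give the other variables nonzero values for which $b$ remains nonzero. This does not increase $t(b)$, so one may assume $r=d$. One may also assume that $N$ is large.

Take $B$ and $K$ from Lemma 4, and put $\delta=2K\pi\sqrt d/N$. The function
$$\varphi(x)=\log\max_\theta|b(e^{x+i\theta})|$$
is convex, by the three-lines theorem. Fix $x\in B$ and a real unit vector $v$. Since $b$ has period $2\pi/N$ in each $\theta_j$, the maximum is attained at some $\theta$ within $\pi\sqrt d/N$ of $\theta_*$. Then $s\mapsto b(e^{x+i\theta+sv})$ has a zero with $|s|\le\delta/2$. Jensen's formula on $|s|=\delta$, followed by convexity, gives
$$\varphi(x)+\log2\le\frac1{2\pi}\int_0^{2\pi}\varphi(x+\delta v\cos\alpha)\,d\alpha\le\frac{\varphi(x+\delta v)+\varphi(x-\delta v)}2 . \tag{5}$$

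For each term $c_mz^m$ of $b$, put $\psi_m(x)=\varphi(x)-\log|c_m|-m\cdot x$. This function is convex, satisfies (5), and is nonnegative by Cauchy's estimate. Let $x_m$ minimize it on $B$.

Along any segment from $x_m$ in $B$, the function $\psi_m$ is nondecreasing. By (5), each step of length $\delta$ after the first increases it by at least $2\log2>1$. Hence $\psi_m(x)\ge|x-x_m|/\delta-2$ on $B$. It follows that $\int_Be^{-\psi_m}\le C_d\delta^d$, where $C_d$ depends only on $d$.

The triangle inequality gives $\sum_me^{-\psi_m}\ge1$. Integrating over $B$ yields $|B|\le t(b)\,C_d\delta^d$, which is the stated bound. The consequence follows from Proposition 1 and the first part of Theorem 2. $\blacksquare$

For $r=d\ge3$, this lower bound of order $N^d$ does not match the upper bound $O(N^{d(d-1)})$ given by the mirror product.

## VI. Example

Take the chessboard coarsening used in [1],
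$$\Lambda_{2j}=2^j\mathbb Z^2,\qquad\Lambda_{2j+1}=2^j\{m:\ m_1+m_2\text{ even}\},$$
and the Helmholtz stencil
$$a=\lambda-z_1-z_1^{-1}-z_2-z_2^{-1},\qquad\lambda=4-k^2 .$$

For $k=0$ this is Poisson's equation, and Theorem 3 applies. The vectors $(1,\pm1)$ have order $2^{\lfloor l/2\rfloor}$ modulo $\Lambda_l$, so $\beta=4\cdot2^{\lceil l/2\rceil}$ and
$$\kappa_l(a)=2^{l+1}+2^{\lceil l/2\rceil+1}+1 . \tag{6}$$

| $l$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\kappa_l$ | 5 | 9 | 13 | 25 | 41 | 81 | 145 |

For $k=\pi/3$, the value used in [1], the maximum principle fails and Theorem 2 is needed. The stencil is irreducible whenever $\lambda\ne0$, by the argument in Theorem 3.

Put $r_j=2\cosh x_j$. On $|z_j|=e^{x_j}$, the expressions $z_1+z_1^{-1}$ and $\lambda-z_2-z_2^{-1}$ trace ellipses, possibly degenerate, with real vertices $\pm r_1$ and $\lambda\pm r_2$. If $|r_1-r_2|\le\lambda\le r_1+r_2$, these vertices interlace and the ellipses meet. Here $2.9<\lambda<4$ and $2\cosh\frac32-2<2.8$. So the amoeba contains the square $[-\frac32,\frac32]^2$, and
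$$\kappa_l(a)\ge0.03\cdot2^l .$$
Mirror filters need at most the number of terms in (6).

For $k=2$ the center coefficient vanishes, and $a=-(z_1+z_2)(1+z_1^{-1}z_2^{-1})$ is split. This is the only $k\ge0$ for which the stencils can be kept bounded.

## VII. Conclusions

For two-dimensional scalar LSI systems, stencil growth in direct multi-grid methods with finite LSI filters is decided by the factorization of the symbol. Products of binomials admit bounded stencils. For every other symbol, the largest stencil grows at least in proportion to the coarsening factor, and mirror filters are optimal up to a constant depending on the symbol. For five-point diffusion stencils they are exactly optimal.

These bounds count the coefficients of explicit coarse stencils. They do not limit algorithms that keep coarse operators in factored form or apply them by fast transforms. Two questions are left open: whether the constant in Theorem 1 can be lowered to $\pi^2$, and what the order of growth is in three or more dimensions.

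## Appendix A: Proof of Lemma 3

The first inequality rests on the classical relation between real zeros and the variation of the argument of an exponential sum; see, for example, [13].

Fix $\theta$ such that $f(e^{s+i\theta})\ne0$ for all real $s$. This excludes finitely many $\theta\in[0,2\pi)$. Let $\phi(s)$ be a continuous argument of this function, and put $\beta_j=\arg c_j+n_j\theta$. By Banach's indicatrix formula,
$$\int_{\mathbb R}|\phi'(s)|\,ds=\int_0^\pi n(\alpha)\,d\alpha,$$
where $n(\alpha)$ is the number of real zeros of
$$\operatorname{Im}\big(e^{-i\alpha}f(e^{s+i\theta})\big)=\sum_j|c_j|\sin(\beta_j-\alpha)\,e^{n_js}.$$

For almost every $\alpha$, Descartes' rule bounds $n(\alpha)$ by the number of sign changes among these coefficients. Coefficients $j$ and $j+1$ have opposite signs on a set of $\alpha\in(0,\pi)$ of measure $\operatorname{dist}(\beta_{j+1}-\beta_j,2\pi\mathbb Z)$. The integral of this distance over $\theta\in[0,2\pi]$ is $\pi^2$. By the Cauchy–Riemann equations, $|\phi'|=\big|\partial_\theta\log|f|\big|$. Hence
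$$\int_{\mathbb R}\int_0^{2\pi}\big|\partial_\theta\log|f(e^{s+i\theta})|\big|\,d\theta\,ds\le\pi^2(k-1).$$
On a circle without zeros, the inner integral is at least $2\log(M/\mu)$. This proves the first inequality.

For the second, put $v_j=|c_j|^{1/2}e^{n_js/2}$. Let $Y_j$ and $V_j$ be the sum and the maximum of $v_1,\dots,v_j$. For $j\ge2$ put $\xi_j=\log(v_j/Y_{j-1})$. Then
$$\frac{Y_j}{V_j}=\frac{Y_{j-1}+v_j}{\max(Y_{j-1},v_j)}\cdot\frac{\max(Y_{j-1},v_j)}{\max(V_{j-1},v_j)}\le\big(1+e^{-|\xi_j|}\big)\frac{Y_{j-1}}{V_{j-1}} .$$
Now $\xi_j'(s)\ge\frac12$ and $\int_{\mathbb R}\log(1+e^{-|\xi|})\,d\xi=\pi^2/6$. Starting from $Y_1/V_1=1$, each of the $k-1$ steps therefore adds at most $\pi^2/3$ to the integral. $\blacksquare$

## Appendix B: Proof of Lemma 4

Put $F(w)=g(e^w)$ and $\gamma=\nabla F$. Since $g$ is irreducible, its zero set has a connected open piece $O$ on which $\gamma\ne0$. A Laurent polynomial that vanishes on a nonempty open subset of $O$ is divisible by $g$.

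Suppose that $\operatorname{Re}\gamma$ and $\operatorname{Im}\gamma$ were linearly dependent throughout $O$. The ratios of the components of $\gamma$ would be real and holomorphic where defined, and hence locally constant. So $v\cdot\gamma$ would vanish on an open subset of $O$, for some real $v\ne0$. Then $g$ would divide $\sum_m(v\cdot m)g_mz^m$. Comparison of Newton polytopes shows that the quotient is constant. This makes $v\cdot m$ constant on the support of $g$, contrary to $\dim P(g)=d$.

The finitely many proper face polynomials of $g$ have polytopes of smaller dimension, so none is divisible by $g$. There is therefore a zero $w_0=x_0+i\theta_0$ of $F$ at which $\operatorname{Re}\gamma$ and $\operatorname{Im}\gamma$ are independent and no proper face polynomial vanishes.

Let $\Gamma$ be a small neighborhood of $\theta_0$ in $\{\theta:F(x_0+i\theta)=0\}$, on which this independence persists. It is a real manifold of dimension $d-2$, with tangent spaces $\{v\in\mathbb R^d:v\cdot\gamma=0\}$.

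No real $v\ne0$ is tangent to $\Gamma$ everywhere. Otherwise $\Gamma$ would contain $\theta_0+sv$ for small real $s$, which means
$$\sum_mg_me^{m\cdot w_0}e^{is\,v\cdot m}=0 .$$
By linear independence of exponentials, the face polynomial in direction $v$ would vanish at $e^{w_0}$.

For each real unit vector $v_0$, choose accordingly $\theta_1\in\Gamma$ with $v_0\cdot\gamma(x_0+i\theta_1)\ne0$. The real implicit function theorem gives a continuous $\theta_*(x)$ near $x_0$, with $\theta_*(x_0)=\theta_1$ and $F(x+i\theta_*(x))=0$. The holomorphic implicit function theorem gives a solution $s(w,v)$ of $F(w+sv)=0$ near $(x_0+i\theta_1,v_0)$. This solution is locally Lipschitz and vanishes when $F(w)=0$. Hence
$$|s(x+i\theta,v)|\le K|\theta-\theta_*(x)|$$
for $(x,v)$ near $(x_0,v_0)$ and $\theta$ near $\theta_*(x)$. Finitely many neighborhoods of vectors $v_0$ cover the unit sphere. This gives a common ball $B$ around $x_0$ and common constants $K,\varepsilon$. $\blacksquare$

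## Appendix C: Proof of Lemma 5

Write $\Omega=\operatorname{supp}u$ and $G=G(u)$. Follow the closed walk around the outer face of $G$, and measure the angle of each corner inside that face.

*Counting corners.* All four edges at a point of $\Omega$ belong to $G$, so a corner at such a point has angle $\pi/2$. Let there be $k$ of these corners. A corner at a point outside $\Omega$ cannot have angle $\pi/2$. Its two edges would end in $\Omega$, so all four sides of the unit square between them would belong to $G$.

Let $n_0,n_1,n_2$ count the corners of angle $\pi$, $3\pi/2$ and $2\pi$. The sum of $(\text{angle}-\pi)$ over all corners is $2\pi$, so
$$k=n_1+2n_2-4 .$$
Every edge has an end in $\Omega$, so the walk has length at most $2k$.

The corners of angle $2\pi$ are at leaves of $G$. Removing the two steps to and from each such leaf gives a closed walk of length at most $2(n_1+n_2)-8$. The original walk visits the extreme vertices of $G$. The shortened one therefore has width at least $W_1-2$ and height at least $W_2-2$. Its length is at least twice their sum, which gives
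$$n_1+n_2\ge W_1+W_2 . \tag{7}$$

The $n_1+n_2$ corners of angle at least $3\pi/2$ occur at distinct vertices outside $\Omega$. Let $c$ of these vertices belong to $S$. Then
$$c\ge h . \tag{8}$$
To see this, take the rightmost point of $\Omega$ among those maximizing $m_1+m_2$. Its right neighbor has exactly one neighbor in $\Omega$, and so belongs to $S$. Thus $m_1+m_2$ has the same maximum on $S$ as on $G$. A vertex attaining this maximum has no edge going up or right. It therefore has an outer corner of angle at least $3\pi/2$. The other three directions are symmetric.

*Counting sign domains.* At each of the remaining $n_1+n_2-c$ vertices, both $u$ and $Au$ vanish. Such a vertex has exactly two neighbors in $\Omega$, and $u$ has opposite signs at them. They immediately precede and follow it in the walk.

Call the connected components of $\{u>0\}$ and of $\{u<0\}$ in the grid *sign domains*. Label each of the $k$ corners in $\Omega$ by its sign domain. This gives a cyclic word with at least $n_1+n_2-c$ changes of letter. Distinct domains are disjoint connected subgraphs of $G$. By the Jordan curve theorem, the word has no pattern $X\cdots X'\cdots X\cdots X'$ with $X\ne X'$.

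A cyclic word with this property and $D$ distinct letters has at most $2D-2$ changes. This is clear for $D=1$. For $D\ge2$, merge equal adjacent letters. Then some letter occurs only once: if any letter repeats, take one lying inside a shortest arc between two equal letters. Deleting it removes at most two changes, and induction applies. There are therefore at least $\frac12(n_1+n_2-c)+1$ sign domains.

Every sign domain meets $S$. In a positive domain, let $m$ be a rightmost point among those where $u$ is largest. No neighbor of $m$ has a larger value, and its right neighbor has a strictly smaller one. Hence $(Au)(m)>0$. Negative domains are treated in the same way.

These points lie in $\Omega$, so they differ from the $c$ points counted before. With (7) and (8),
$$\#S\ \ge\ c+\tfrac12(n_1+n_2-c)+1\ \ge\ \tfrac12(W_1+W_2+h)+1 .\qquad\blacksquare$$
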